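# Horizon-Independent and Nearly Optimal Evaluation Complexity of First-Order Methods for Time-Invariant Nonlinear MPC

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how many model evaluations are needed to satisfy the KKT conditions of a nonconvex Model Predictive Control (MPC) problem with horizon $N$, within a tolerance $\varepsilon$ at every stage. The dynamics and costs are time-invariant and have bounded, Lipschitz first derivatives, and the costs are nonnegative. Only the inputs are constrained, to a convex set, and the linearizations are uniformly stabilizable through the unconstrained input directions.**

**Up to logarithmic factors, the dimension-free complexity is $\varepsilon^{-2}\min\{N,\varepsilon^{-1}\}$. In particular, it stops growing with the horizon, without convexity, second-order or dissipativity conditions. The upper bound is attained by a constraint linearization method with an $\ell_1$ merit function, which constructs an approximate KKT point with a periodic turnpike. The lower bound holds for all randomized first-order methods in sufficiently high dimension, even if they evaluate many points in parallel.**

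## I. Introduction

Solvers for nonlinear MPC are usually compared by the cost of one iteration, which is linear in the horizon $N$ when the stage structure is exploited. The projected gradient and constraint linearization method of Torrisi et al. [1], [2] has particularly cheap iterations, and in [1] it is globalized by an $\ell_p$ merit function with a bounded penalty parameter. The experiments in [1] favor $p=1$. They also show that the advantage is lost when many iterations are needed and the model is expensive to evaluate. This raises the question of how the *total* number of model evaluations must grow with $N$.

General complexity theory gives a quadratic bound. Exact penalty methods need $\mathcal O(\varepsilon^{-2})$ iterations per unit of initial merit gap [3]. The gap is of order $N$ and each iteration evaluates $N$ stages, so the total is $\mathcal O(N^2\varepsilon^{-2})$. Sharp lower bounds are available for unstructured problems [4]–[6], but they do not account for the fact that all stages share one model.

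Horizon-independent behavior is known under further hypotheses. Turnpike theorems show that optimal trajectories stay near a steady state [7], [8] or a periodic orbit [9], under dissipativity or nondegeneracy conditions. Decay of sensitivity gives uniform local convergence rates near solutions that satisfy a second-order condition [10], [11]. On a compact domain one can also tabulate the model, at a cost exponential in the dimension. We know of no global, dimension-free bound that is independent of $N$ and does without such hypotheses.

In this work, we consider time-invariant problems with convex input constraints and no state or terminal constraints. We assume bounded Lipschitz derivatives and uniformly stabilizable linearizations (Assumptions 1 and 2). For this class we determine the complexity up to logarithmic factors. Theorem 5 gives a deterministic method that uses $\tilde{\mathcal O}(\varepsilon^{-2}\min\{N,\varepsilon^{-1}\})$ single-stage evaluations. Theorem 9 shows that every first-order method needs $\Omega(\varepsilon^{-2}\min\{N,\varepsilon^{-1}\})$ evaluations in high dimension. Time invariance is essential: without it, $\Omega(N\varepsilon^{-2})$ evaluations are needed for every $N$.

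The method relies on the choice $p=1$. The $\ell_1$ merit function is a sum over the stages and its penalty parameter does not depend on $N$. Pieces of a trajectory can therefore be cut and pasted at a price proportional to the mismatch at the cuts. We use this to make a short trajectory stationary and nearly periodic at the same time, and then repeat its middle part.

Our local step is a block version of the S$\ell_1$QP step of Fletcher [12], and blocks are selected in the spirit of Gauss–Southwell rules [13]. Repeating a block is the classical pumping argument. The lower bound uses the chain functions and random rotations of [4], [14]. The new elements are the potential that enforces periodicity and a hard instance that is resistant to copying.

## II. The optimization algorithm

For a given initial state $x_0\in\mathbb R^{n_{\rm x}}$, we consider

$$
\begin{aligned}
\min\ &\sum_{k=0}^{N-1}L(x_k,u_k)+L_{\rm f}(x_N)\\
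\text{s.t. }\ &x_{k+1}=f(x_k,u_k),\quad u_k\in U,\quad 0\le k<N,
\end{aligned}\tag{1}
$$

where $U\subseteq\mathbb R^{n_{\rm u}}$ is closed and convex and contains $0$. Norms are Euclidean and $\Pi_U$ is the projection onto $U$.

A *trajectory* $z$ is any sequence of stages $z_k=(x_k,u_k)\in\mathbb R^{n_{\rm x}}\times U$, $z_N=x_N$, that starts from $x_0$. It need not satisfy the dynamics. Its *defects* are $h_k:=f(z_{k-1})-x_k$, and $A_k$, $B_k$ are the Jacobians of $f$ at $z_k$. For multipliers $\lambda_1,\dots,\lambda_N$, let $r_k(z,\lambda)$ be the larger of

$$
\begin{aligned}
&\|\nabla_xL(z_k)+A_k^\top\lambda_{k+1}-\lambda_k\|,\\
&\|u_k-\Pi_U(u_k-\nabla_uL(z_k)-B_k^\top\lambda_{k+1})\|.
\end{aligned}\tag{2}
$$

For $k=0$ only the second quantity is present, and $r_N:=\|\nabla L_{\rm f}(x_N)-\lambda_N\|$. We call $z$ an *$\varepsilon$-KKT point* if, for some $\lambda$, all $\|h_k\|$ and all $r_k(z,\lambda)$ are at most $\varepsilon$.

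An *evaluation* returns the values and first derivatives of $f$, $L$ and $L_{\rm f}$ at one point $(x,u)$. The assumptions involve a known constant $K\ge1$ and a known positive integer $\nu\le K$.

*Assumption 1:* The costs $L$ and $L_{\rm f}$ are nonnegative. On $\mathbb R^{n_{\rm x}}\times U$, the first derivatives of $f$, $L$ and $L_{\rm f}$ have norm at most $K$ and are $K$-Lipschitz. The numbers $L(0)$, $L_{\rm f}(0)$, $\|f(0)\|$ and $\|x_0\|$ are at most $K$.

Let $U_0$ be the largest subspace with $U+U_0=U$, and let $\Pi_0$ be the projector onto it.

*Assumption 2:* For any points $z_0,\dots,z_{\nu-1}\in\mathbb R^{n_{\rm x}}\times U$ and any $\xi_0$, there are $\omega_j\in U_0$ such that the solution of $\xi_{j+1}=A_j\xi_j+B_j\omega_j$ satisfies

$$
\|\xi_\nu\|\le\tfrac12\|\xi_0\|,\qquad \sum_{j=0}^{\nu-1}(\|\xi_j\|+\|\omega_j\|)\le K\|\xi_0\|.
$$

This is a horizon-uniform counterpart of the rank assumption in [1]. Examples are given in Section IV. For $\varepsilon\in(0,\frac12]$, we set

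$$
\rho:=10K^2,\quad \alpha:=\frac1{K(1+\rho)},\quad \sigma:=\frac{\varepsilon}{84K^5},\quad w:=\nu\left\lceil\log_2\frac{2\rho}{\sigma}\right\rceil .
$$

### A. Stationarity via local steps on the $\ell_1$ merit function

We first record the dual form of Assumption 2.

*Lemma 1:* Suppose that $\|\mu_j-A_j^\top\mu_{j+1}\|\le s$ and $\|\Pi_0B_j^\top\mu_{j+1}\|\le s$ for $k\le j<k+w$. Then

$$
\|\mu_k\|\le2Ks+\frac{\sigma}{2\rho}\|\mu_{k+w}\|.\qquad\square
$$

*Proof:* Apply Assumption 2 from stage $k$, with $\xi_k=\mu_k$. Summing the identities

$$
\mu_j^\top\xi_j-\mu_{j+1}^\top\xi_{j+1}=(\mu_j-A_j^\top\mu_{j+1})^\top\xi_j-(B_j^\top\mu_{j+1})^\top\omega_j
$$

over $\nu$ stages gives $\|\mu_k\|\le Ks+\frac12\|\mu_{k+\nu}\|$. Iterate this $w/\nu$ times. ■

If $k+w>N$, we apply the lemma with $\mu_j=0$ for $j>N$ and arbitrary linearization points for $j\ge N$. The hypothesis at $j=N$ then reads $\|\mu_N\|\le s$.

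Our merit function is

$$
\gamma(z):=\sum_{k=0}^{N-1}\big(L(z_k)+\rho\|f(z_k)-x_{k+1}\|\big)+L_{\rm f}(x_N).
$$

Let $\hat\gamma(d)$ be the convex function obtained from $\gamma(z+d)$ by linearizing $f$, $L$ and $L_{\rm f}$ at $z$. The *local step* on the window $W_k:=\{k,\dots,\min\{k+w,N\}\}$ is

$$
d^k:=\arg\min_d\ \hat\gamma(d)+\frac1{2\alpha}\|d\|^2,\tag{3}
$$

where $d$ vanishes outside $W_k$, leaves $x_0$ fixed and keeps the inputs in $U$. We call the window *active* if $\|d^k\|>\alpha\sigma$.

We call a trajectory *$s$-certified* if its defects have norm at most $s$ and each window $W_k$ has its own multipliers $\lambda^k$ such that $\|\lambda_j^k\|\le\rho$ for all $j$ and $r_j(z,\lambda^k)\le s$ for all $j\in W_k$.

*Lemma 2:* Every local step satisfies

$$
\gamma(z+d^k)\le\gamma(z)-\frac1{2\alpha}\|d^k\|^2.
$$

If no window is active, then $z$ is $\sigma$-certified. □

*Proof:* By Assumption 1, the objective in (3) majorizes $\gamma(z+d)$. It equals $\gamma(z)$ at $d=0$ and is $1/\alpha$-strongly convex. This proves the first claim.

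Write $d^k=(d^{\rm x}_j,d^{\rm u}_j)_j$. The optimality conditions of (3) give multipliers with $\|\lambda^k_j\|\le\rho$, where equality holds if the $j$-th linearized defect is nonzero. On $W_k$ they satisfy

$$
\nabla_xL(z_j)+A_j^\top\lambda^k_{j+1}-\lambda^k_j=-d_j^{\rm x}/\alpha\qquad(1\le j<N),
$$

with the analogous equation for $j=N$. With $g_j:=\nabla_uL(z_j)+B_j^\top\lambda_{j+1}^k$, they also satisfy

$$
u_j+d_j^{\rm u}=\Pi_U(u_j+d_j^{\rm u}-g_j-d_j^{\rm u}/\alpha).
$$

Since $\Pi_U$ is nonexpansive and $\alpha\le1$, it follows that $r_j(z,\lambda^k)\le\|d^k\|/\alpha\le\sigma$.

It remains to bound the defects. For $u\in U$ and any $g$,

$$
\Pi_0\big(u-\Pi_U(u-g)\big)=\Pi_0g.\tag{4}
$$

Thus, for $k\ge1$, Lemma 1 applies to $\lambda^k$ with $s=K+\sigma$, and gives $\|\lambda_k^k\|\le4K^2+\sigma/2<\rho$. Hence the linearized defect $h_k-d_k^{\rm x}$ vanishes, and $\|h_k\|\le\alpha\sigma\le\sigma$. ■

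The next lemma merges the multipliers of different windows.

*Lemma 3:* If $z$ is $s$-certified with $s\ge\sigma$, then it is a $6K^2s$-KKT point with multipliers $\lambda_k:=\lambda_k^k$. □

*Proof:* By (2) and (4), the difference $\mu=\lambda^k-\lambda^{k+1}$ satisfies the hypothesis of Lemma 1 from stage $k+1$, with $2s$ in place of $s$. Its entries have norm at most $2\rho$. Therefore

$$
\|\lambda^k_{k+1}-\lambda^{k+1}_{k+1}\|\le4Ks+\sigma\le5Ks.
$$

Replacing $\lambda_{k+1}^k$ by $\lambda_{k+1}^{k+1}$ changes $r_k$ by at most $5K^2s$. ■

### B. Periodicity via copy steps

Local steps alone cannot give a horizon-independent bound, because a change at one stage may activate the next one, and so on along the whole horizon. We therefore work on a shorter horizon $M$ and add a second kind of step. Define

$$
\eta:=\frac{\sigma}{4\sqrt{w+1}},\qquad \tau:=\max\{w,\lceil8\rho/\eta\rceil\}.
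$$

Let $I$ be the smallest positive integer such that

$$
2^I\ge\frac{48K^4(10I+2)\tau}{\eta\sigma},\tag{5}
$$

and let $n:=10I$. For fixed $K$, we have $w,I=\mathcal O(\log\frac1\varepsilon)$ and $\tau=\mathcal O(\varepsilon^{-1}\log^{1/2}\frac1\varepsilon)$.

Along with a trajectory $z$ of horizon $M$, we store a $\tau$-periodic sequence $c$ of stage vectors. The potential is

$$
\Phi(z,c):=\gamma(z)+\eta\sum_{k=0}^{M-1}\delta_k,\qquad \delta_k:=\|z_k-c_k\|.
$$

The weight $\eta$ is small enough for local steps to decrease $\Phi$. Indeed, by Lemma 2, a step $d$ on an active window decreases it by at least

$$
\frac{\sigma}2\|d\|-\eta\sqrt{w+1}\,\|d\|=\frac\sigma4\|d\|\ge\frac{\alpha\sigma^2}4.\tag{6}
$$

Now let $(n+1)\tau\le M<(n+2)\tau$. A *copy step* is specified by integers

$$
1\le i\le I,\qquad 0\le r<\tau,\qquad i\le j<n-i.
$$

With $t_l:=l\tau+r$, *block* $l$ consists of the stages $t_l\le k<t_{l+1}$. The step overwrites each of the blocks $i,\dots,n-i-1$ by block $j$. It also replaces $c$ by the periodic sequence that agrees with $z$ on block $j$. Since every stage of the new trajectory has already been evaluated, testing or taking a copy step needs no evaluation.

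*Lemma 4:* Suppose that $\Phi(z,c)\le24K^4M$ and that no copy step decreases $\Phi$ by more than $\eta\sigma/8$. Then, with $t:=(I+1)\tau$,

$$
\|z_{k+\tau}-z_k\|\le\sigma\qquad\text{for } t\le k<t+\tau.\qquad\square
$$

*Proof:* We fix $i$ and average the change of $\Phi$, first over $j$ and then over $r$. Let $q:=n-2i$ be the number of overwritten blocks. Let $\Gamma_l$ be the sum of $L(z_k)+\rho\|f(z_k)-x_{k+1}\|$ over block $l$.

Inside each copy, the defects are those of block $j$. Applying the triangle inequality at the $q+1$ cuts gives

$$
\begin{aligned}
\Delta\gamma\le{}&q\Gamma_j-\sum_{l=i}^{n-i-1}\Gamma_l+\rho(q-1)\|x_{t_{j+1}}-x_{t_j}\|\\
&+\rho\|x_{t_i}-x_{t_j}\|+\rho\|x_{t_{j+1}}-x_{t_{n-i}}\|.
\end{aligned}
$$

The first two terms cancel on average over $j$. All $t_l$ are congruent modulo $\tau$, so $\|x_{t_l}-x_{t_{l'}}\|\le\delta_{t_l}+\delta_{t_{l'}}$. The remaining terms are thus at most $\rho\big(q\delta_{t_j}+q\delta_{t_{j+1}}+\delta_{t_i}+\delta_{t_{n-i}}\big)$, and

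$$
\operatorname{avg}_j\Delta\gamma\le2\rho\sum_{l=i}^{n-i}\delta_{t_l}.\tag{7}
$$

Let $D$ be the sum of $\delta_k$ over the overwritten stages. After the step, these stages agree with $c$. Each residue class modulo $\tau$ contains at most $2i+2$ other stages. The deviation of each of them grows by at most the old deviation of the congruent stage in block $j$. Hence

$$
\operatorname{avg}_j\Delta\sum_k\delta_k\le-D+\frac{2i+2}{q}D\le-\frac D2.\tag{8}
$$

Define $S_i:=\sum_{i\tau\le k<(n+1-i)\tau}\delta_k$. The average over $r$ of the sum in (7) is $S_i/\tau$, and $D\ge S_{i+1}$ for every $r$. By the hypothesis, (7) and (8),

$$
-\frac{\eta\sigma}8\le\frac{2\rho}{\tau}S_i-\frac\eta2S_{i+1}\le\frac\eta4(S_i-2S_{i+1}).
$$

Therefore $S_{i+1}\le S_i/2+\sigma/4$ for $1\le i\le I$. Since $S_1\le\Phi/\eta$, condition (5) gives $S_{I+1}\le\sigma$. This sum includes all stages in $[t,t+2\tau)$, and $\|z_{k+\tau}-z_k\|\le\delta_k+\delta_{k+\tau}$. ■

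### C. Horizon-independent complexity

The two kinds of steps are combined in Algorithm 1.

**Algorithm 1** First-order algorithm with local steps and copy steps

```
if N < (n+2)τ then
    SET M = N and disable copy steps
else
    SET M such that (n+1)τ ≤ M < (n+2)τ and M ≡ N (mod τ)
end if
INITIALIZE c = 0, and z = 0 except for x₀, on the horizon M
repeat
    if some window is active then
        TAKE its local step (3)
    else if some copy step decreases Φ by more than ησ/8 then
        TAKE that copy step
    end if
until no step was taken
SET t = (I+1)τ
INSERT (N−M)/τ copies of (z_t, …, z_{t+τ−1}) after stage t+τ−1
return the resulting trajectory ẑ
```

*Theorem 5:* Let Assumptions 1 and 2 hold. For every $N\ge1$ and $\varepsilon\in(0,\frac12]$, Algorithm 1 returns an $\varepsilon$-KKT point of (1) after at most

$$
C\,\varepsilon^{-2}\log\tfrac1\varepsilon\cdot\min\left\{N,\ \varepsilon^{-1}\log^{3/2}\tfrac1\varepsilon\right\}
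$$

evaluations, where $C$ depends only on $K$. If the repeated block is stored once, then the number of convex subproblems (3) and of stage-wise vector operations is bounded by a polynomial in $K$ and $1/\varepsilon$. □

*Proof:* By Assumption 1, initially

$$
\Phi\le(M+K)(K+\rho K)+K+\eta K\le24K^4M.
$$

The potential is nonnegative and decreases at every step. By (6), there are at most $96K^4M/(\alpha\sigma^2)$ local steps, and there are at most $192K^4M/(\eta\sigma)$ copy steps. The initialization needs three evaluations and each local step needs at most $w+1$. Each pass of the loop examines at most $M+1$ windows and $In\tau$ copy steps. Since $M\le\min\{N,(n+2)\tau\}$, the stated bounds follow.

On exit from the loop, $z$ is $\sigma$-certified by Lemma 2. If $M=N$, then Lemma 3 completes the proof.

Otherwise Lemma 4 applies. Call a *seam* of $\hat z$ a place where $z_{t+\tau-1}$ is followed by $z_t$ instead of $z_{t+\tau}$. The defect at a seam has norm at most $2\sigma$, and all other defects of $\hat z$ are defects of $z$.

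A window of $\hat z$ without a seam is a window of $z$ and inherits its multipliers. Since $w\le\tau$, any other window contains exactly one seam, and it contains neither end of the horizon. Compare it with the window of $z$ that agrees with it up to the seam. Beyond the seam, the former has $z_{t+l}$ where the latter has $z_{t+\tau+l}$, with $l<\tau$. By Lemma 4, these stages differ by at most $\sigma$.

With the same multipliers, the residuals (2) of the two windows then differ by at most $(2+K+K\rho)\sigma\le13K^3\sigma$. Thus $\hat z$ is $14K^3\sigma$-certified. By Lemma 3, it is a KKT point with tolerance $84K^5\sigma=\varepsilon$. ■

The same construction gives a turnpike statement for the undiscounted infinite-horizon problem.

*Corollary 6:* Under Assumptions 1 and 2, $\mathcal O(\varepsilon^{-3}\log^{5/2}\frac1\varepsilon)$ evaluations determine an infinite trajectory from $x_0$ and multipliers $\|\lambda_k\|\le\rho$ for which all defects and all residuals (2) are at most $\varepsilon$. After $\mathcal O(\varepsilon^{-1}\log^{3/2}\frac1\varepsilon)$ stages, the trajectory is periodic with period $\mathcal O(\varepsilon^{-1}\log^{1/2}\frac1\varepsilon)$. The constants depend only on $K$. □

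*Proof:* Run the loop, with copy steps, for $M=(n+1)\tau$. Keep the first $t$ stages and repeat the next $\tau$ stages indefinitely. The preceding proof and Lemma 3 involve only single or adjacent windows, so they apply unchanged. ■

## III. A matching lower bound

In the construction of [4], a function of unit range hides a chain of about $\varepsilon^{-2}$ directions, which must be discovered one at a time. We want to force the discovery of $m\approx\min\{N,\varepsilon^{-1}\}$ such chains. The difficulty is that a bounded, time-invariant stage cost cannot reward all of them at once. The reward has to saturate, and a method could saturate it by copying what it has found at other stages.

We use $m$ phases. In each phase, a token travels from the initial state through $m$ stages and enables a different part of one chain at each of them. A misplaced token switches on a penalty, which forces the whole chain at that stage. In both cases the chain is completed. Its completion is then passed to all stages and starts the next phase.

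### A. The stage cost

We fix smooth nondecreasing functions on $\mathbb R$ as follows:

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$.
- $\varphi$ has values in $[0,1]$, $\varphi'$ has compact support, and $\varphi'\ge\frac18$ on $[-1,3]$.
- $\chi(r)=r$ for $r\le3$, $\chi$ is constant for $r\ge5$, and $\chi'\le1$.

Let $m\le q$ be positive integers, and set $T:=mq$ and $a:=T^{-1/2}$. Then $a\le1/m$ and $qa^2=1/m$.

A vector $v\in\mathbb R^d$, with $d=m(m+T+1)$, has the following coordinates for each phase $i\in\{1,\dots,m\}$: *tokens* $s_{i,1},\dots,s_{i,m}$, *links* $y_{i,1},\dots,y_{i,T}$, and a *flag* $b_i$. The coordinates of a second vector $u\in\mathbb R^d$ are primed. By convention $y_{i,0}=y'_{i,0}=a$ and $b_0'=1$, and terms that refer to phase $m+1$ are omitted.

For $\beta\in\{0,1\}$, let $e_{i,0}:=\beta$, and for $t\ge1$ let $e_{i,t}:=\psi(s_{i,t}-2)$ and $e'_{i,t}:=\psi(s'_{i,t}-2)$. Link $j$ is assigned to token $t(j):=\lceil j/q\rceil$. We write $\hat y_{i,j-1}$ for $y'_{i,j-1}$ if $t(j-1)=t(j)$, and for $y_{i,j-1}$ otherwise.

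The reward of phase $i$ is

$$
G_i:=a\,\psi(b'_{i-1})\sum_{t=1}^me_{i,t-1}\,\varphi(s'_{i,t})+a^2\sum_{j=1}^Te'_{i,t(j)}\,\psi\Big(\frac{\hat y_{i,j-1}}a\Big)\varphi\Big(\frac{y'_{i,j}}a\Big).
$$

Misplaced tokens are measured by $V_i$ and penalized by $P_i\in[0,1]$:

$$
\begin{aligned}
V_i&:=\sum_{t=1}^m\psi(s'_{i,t}-1)(1-e_{i,t-1}),\\
P_i&:=\psi(V_i)\big(1-\psi(b_i'-1)\big)\Big(1-a^2\sum_{j=1}^T\psi\Big(\frac{y'_{i,j-1}}a\Big)\varphi\Big(\frac{y'_{i,j}}a\Big)\Big).
\end{aligned}
$$

The flags are raised and spread by

$$
\begin{aligned}
\Theta_i&:=\psi(y'_{i,T}/a)+\psi(b_i)+\psi(b'_{i+1})+\psi\Big(\sum_{t=1}^m\psi(s'_{i+1,t})\Big),\\
H_i&:=a^2\Theta_i\,\varphi(b_i'/a)+a^2\psi(b_i')\,\varphi(b_i/a)+a\int_0^{b_i'}\psi(r/a)\varphi'(r)\,dr.
\end{aligned}
$$

Finally, with a componentwise minimum,

$$
\begin{aligned}
F_\beta(v,u)&:=\chi\Big(\sum_iP_i\Big)-\sum_i\Big(H_i+\frac1m\chi(mG_i)\Big),\\
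L_\beta(v,u)&:=\sqrt{1+\|\min\{u+a/2,0\}\|^2}+F_\beta(v,u).
\end{aligned}\tag{9}
$$

We order the coordinates in $\Lambda:=m(T+2)$ *layers*, phase by phase. Within phase $i$, the layers are $\{s_{i,1},\dots,s_{i,m}\}$, $\{y_{i,1}\}$, …, $\{y_{i,T}\}$, $\{b_i\}$.

*Lemma 7:* (i) The value, gradient and Hessian of $F_\beta$ are bounded by an absolute constant. (ii) On the set where all coordinates of $v$ and $u$ in layers $l,\dots,\Lambda$ have modulus less than $a/2$, the function $L_\beta$ does not depend on the layers $l+1,\dots,\Lambda$. □

*Proof:* In this proof, "bounded" refers to absolute constants. We use three facts.

1. A sum of functions with bounded Hessians has a bounded Hessian if each variable occurs in a bounded number of terms.
2. A function $G\ge0$ with a bounded Hessian satisfies $\|\nabla G\|^2\le CG$. Hence $\psi(G)$ and $\vartheta\chi(G/\vartheta)$ have bounded Hessians, uniformly in $\vartheta>0$.
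3. By the same inequality, a bounded function with a bounded Hessian has a bounded gradient. The product of two such functions is therefore of the same kind.

Each sum of terms $a^2\psi(\cdot/a)\varphi(\cdot/a)$ over the links of one token, or of one phase, lies in $[0,1]$ and has a bounded Hessian. The same holds for $a\sum_te_{i,t-1}\varphi(s'_{i,t})$, because $am\le1$. The three facts now show that $G_i$, $V_i$, $P_i$ and $H_i$ have bounded Hessians. For the integral in $H_i$, the factor $a$ cancels the factor $1/a$ that arises from differentiating $\psi(r/a)$.

These functions are nonnegative and couple only adjacent phases, so $F_\beta$ has a bounded Hessian. Moreover, $\chi\le5$ and $\sum_iH_i\le6ma\le6$. Thus $F_\beta$ is bounded, and (i) follows.

For (ii), the factors $\psi$, the integral and the minimum in (9) are insensitive to a coordinate of modulus less than $a/2$. The only other occurrences of a coordinate are inside $\varphi$. For a coordinate in layer $l'>l$, each such occurrence is multiplied by a factor that vanishes when the layers $l'-1,\dots,\Lambda$ are that small. ■

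### B. Stationary trajectories complete every phase

Let $N\ge m$, $v_0=0$ and $v_1,\dots,v_N\in\mathbb R^d$. Denote by $g_k$ the gradient with respect to $v_k$ of

$$
L_1(v_0,v_1)+\sum_{l=1}^{N-1}L_0(v_l,v_{l+1}).\tag{10}
$$

*Lemma 8:* If $\|g_k\|<a/8$ for $1\le k\le N$, then $b_m>3$ in each of $v_1,\dots,v_N$. □

*Proof:* Every occurrence of a coordinate in (9) contributes a nonpositive amount to the corresponding partial derivative, with one exception. This is the factor $\psi(s'_{i,t}-1)$ in $V_i$, whose contribution vanishes if $s'_{i,t}\le1$ or $e_{i,t-1}=1$.

In particular, all contributions are nonpositive for negative coordinates. With $\zeta:=\|\min\{v_k+a/2,0\}\|$, this gives $\|g_k\|\ge\zeta/\sqrt{1+\zeta^2}$. Hence $\zeta\le a/2$, and all coordinates are at least $-a$. We obtain the following rule:

> If a partial derivative of (10) contains a contribution of at most $-a\varphi'(r)$, where $r$ is the coordinate or the coordinate divided by $a$, and the exceptional contribution vanishes, then $r>3$.

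Call phase $i$ *closed* if $b_i>3$ at all stages $1,\dots,N$. If $b_i\ge a$ at some stage, then the rule applied to the integral in $H_i$ gives $b_i>3$ there. The first two terms of $H_i$ then give $b_i>3a$ at the neighboring stages, and by induction the phase is closed. Consequently, phase $i$ is closed whenever $\Theta_i\ge1$ in some term of (10). This happens in each of the following cases:

- (a) $y_{i,T}\ge a$ at some stage;
- (b) phase $i+1$ is closed;
- (c) a token of phase $i+1$ is at least $1$ at some stage.

Suppose that some phase is not closed, and let $i$ be the first one. Then $b_i<a$ at all stages. For earlier phases $i'$ we have $P_{i'}=0$, because they are closed. By (b) and (c), all tokens of later phases are less than $1$, so their penalties vanish as well. Thus $\sum_{i'}P_{i'}=P_i\le1$ in every term of (10), and $\chi'=1$ at this value.

Assume first that $V_i\ge1$ in some term. Then the first two factors of $P_i$ equal one. The rule, applied successively for $j=1,\dots,T$, gives $y'_{i,j}>3a$. By (a), phase $i$ is closed, which is a contradiction.

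Hence $V_i<1$ in every term, so that $s'_{i,t}>2$ implies $e_{i,t-1}>0$. Since $v_0=0$ and $\beta=1$ only in the first term, induction on $k$ shows that at stage $k$ no token of phase $i$ other than $s_{i,k}$ can exceed $2$. Therefore $G_i\le a+qa^2\le2/m$ in every term, and $\chi'(mG_i)=1$.

We now show by induction on $t=1,\dots,m$ that, at stage $t$,

$$
s_{i,t}>3\qquad\text{and}\qquad y_{i,j}>3a\ \text{ whenever } t(j)=t.
$$

In the term of (10) that joins the stages $t-1$ and $t$, we have $e_{i,t-1}=1$ and $\psi(b'_{i-1})=1$. The exceptional contribution for $s'_{i,t}$ vanishes, so the rule applied to the first sum in $G_i$ gives $s'_{i,t}>3$. Hence $e'_{i,t}=1$. We also have $y_{i,(t-1)q}\ge a$ at stage $t-1$. The rule applied to the second sum then raises the $q$ links of token $t$ in turn.

For $t=m$ we obtain $y_{i,T}>3a$. By (a), this is again a contradiction. ■

### C. The oracle bound

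We allow a method to work in *rounds*. In each round it requests up to $E$ evaluations, at points that may depend on earlier answers and on random bits. The case $E=1$ counts evaluations, and the case $E=N+1$ counts sweeps over the horizon.

*Theorem 9:* There is an absolute constant $c>0$ with the following property. For all $N,E\ge1$ and $0<\varepsilon\le c$, there are dimensions $n_{\rm x},n_{\rm u}$ such that every randomized method that uses at most

$$
c\,\varepsilon^{-2}\min\{N,\varepsilon^{-1}\}
$$

rounds fails, with probability greater than $\frac12$, to return an $\varepsilon$-KKT point of some problem (1) in these dimensions. The problem has $U=\mathbb R^{n_{\rm u}}$ and satisfies Assumptions 1 and 2 with $K=\nu=1$. □

*Proof:* Let the state be $x=(\beta,v)\in\mathbb R\times\mathbb R^{n_{\rm u}}$, and set

$$
f(x,u)=(0,u),\qquad x_0=(1,0),\qquad L_{\rm f}=0.
$$

Assumption 2 holds because $A_k=0$. For a radius $R\ge1$ chosen below, define $\theta(r):=R+\chi(r-R)$ and $\pi(u):=\theta(\|u\|)u/\|u\|$. The map $\pi$ is the identity for $\|u\|\le R+3$ and has norm at most $R+5$. Its first two derivatives are bounded by absolute constants.

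For $Q\in\mathbb R^{n_{\rm u}\times d}$ with orthonormal columns, write $\bar v:=Q^\top\pi(v)$ and $\bar u:=Q^\top\pi(u)$, and let

$$
L(x,u):=c_0\Big(C_0+\psi(\beta)L_1(\bar v,\bar u)+(1-\psi(\beta))L_0(\bar v,\bar u)+\int_0^{\|u\|}\psi(r-R)\,dr\Big).
$$

By Lemma 7(i), absolute constants $c_0,C_0>0$ can be chosen so that Assumption 1 holds with $K=1$. With $c_1:=c_0/128$ and $\varepsilon\le c_1$, we take

$$
m:=\min\{N,\lfloor c_1/\varepsilon\rfloor\},\qquad q:=\lfloor c_1^2/(m\varepsilon^2)\rfloor.
$$

Then $q\ge m$, $a\ge\varepsilon/c_1$, and $\Lambda>mT\ge mc_1^2/(2\varepsilon^2)$. It suffices to show that fewer than $\Lambda$ rounds are not enough.

*An $\varepsilon$-KKT point reaches the last layer.* Let $u_0,\dots,u_{N-1}$ be the inputs of such a point, and put $v_k:=\bar u_{k-1}$. Let $\tilde g_k$ be the gradient with respect to $u:=u_{k-1}$ of the objective with the states eliminated, divided by $c_0$. The residuals (2) contribute at most $2\varepsilon$ to $c_0\|\tilde g_k\|$, and removing the defects contributes at most $2\varepsilon$. Hence $\|\tilde g_k\|\le a/32$.

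If $\|u\|\le R$, then $\tilde g_k=Qg_k$. If $\|u\|>R$, then the radial component of $\tilde g_k$ is

$$
\frac{\theta'(\|u\|)}{\theta(\|u\|)}\,g_k^\top v_k+\psi(\|u\|-R).
$$

The partial derivative of $F_\beta$ with respect to a coordinate vanishes when that coordinate lies outside a fixed interval. The square root in (9) contributes nonnegatively to $g_k^\top v_k$. Thus $g_k^\top v_k\ge-C\sqrt d$ for an absolute constant $C$.

Choose $R\ge32C\sqrt d/a$. Then $\psi(\|u\|-R)\le a/16$, so $\|u\|<R+1$ and $\pi$ is the identity near $u$. In both cases,

$$
\|g_k\|\le\|\tilde g_k\|+a/16<a/8.
$$

By Lemma 8, the coordinate of $\bar u_0$ in layer $\Lambda$ exceeds $3$.

*Each round reveals at most one layer.* Draw $Q$ uniformly. Consider a modified run in which round $l$ is answered as if the columns of $Q$ in the layers beyond $l$ were zero. The queries of round $l$ then depend only on the random bits and on the columns in the layers below $l$. If there are fewer than $\Lambda$ rounds, the output depends only on the random bits and on the columns in the layers below $\Lambda$.

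Given the earlier columns, each remaining column $Q_j$ is uniform on the unit sphere of their orthogonal complement. Thus, for any vector $v$ determined by the earlier columns and the random bits, Chebyshev's inequality gives

$$
\mathbb P\big(|Q_j^\top\pi(v)|\ge a/2\big)\le\frac{4(R+5)^2}{a^2(n_{\rm u}-d)}.
$$

We take a union bound over at most $d(2E\Lambda+1)$ pairs of a column and a vector. For large $n_{\rm u}$, the following holds with probability greater than $\frac12$: every query of round $l$ has all coordinates of $\bar v$ and $\bar u$ in the layers $l,\dots,\Lambda$ below $a/2$ in modulus, and the same is true for the last coordinate of the output $\bar u_0$.

On this event, Lemma 7(ii) shows by induction that the modified run and the true run coincide, and the output is not an $\varepsilon$-KKT point. Hence some fixed $Q$ has failure probability greater than $\frac12$. ■

*Remark:* If the stage cost may depend on $k$, then no tokens are needed. Take one chain of $Nq$ links, with $a=q^{-1/2}$ of order $\varepsilon$. Let the cost of stage $k$ be the square root in (9) minus $a^2\sum_{t(j)=k+1}\psi(\hat y_{j-1}/a)\varphi(y_j'/a)$. The rule in Lemma 8 raises all links in turn, and the proof above gives $\Omega(N\varepsilon^{-2})$ rounds for every $N$. □

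## IV. Nonlinear Model Predictive Control examples

We give two problem classes that satisfy the assumptions, and one instance on which the methods of [1] need quadratically many evaluations.

*Contractive plants with input bounds:* Let $U$ be a compact box containing $0$. Let $f$ have bounded Lipschitz first derivatives, with $\|\partial f/\partial x\|\le\kappa<1$. Assumption 2 holds with $\omega_j=0$. Every trajectory with defects of norm at most one stays in a ball whose radius does not depend on $N$. A quadratic tracking cost with a constant, possibly unreachable, reference can be flattened outside a larger ball so that Assumption 1 holds. This does not change the $\varepsilon$-KKT points. For such plants, Theorem 5 therefore covers the box-constrained problem of [1, Sec. III-B] with constant references and without the stability constraint.

*Inverted pendulum:* Consider

$$
f(x,u)=\big(x^{(1)}+T_{\rm s}x^{(2)},\ x^{(2)}+T_{\rm s}(\sin x^{(1)}+u)\big),\qquad U=\mathbb R,
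$$

with a fixed sampling time $T_{\rm s}>0$. Every sequence of linearizations can be steered to zero in two steps with uniformly bounded gain, so Assumption 2 holds with $\nu=2$. Theorem 5 applies to all nonnegative costs with bounded Lipschitz gradients, including nonconvex economic costs.

*A scalar instance:* Let $x_{k+1}=u_k$, $x_0=1$, $U=\mathbb R$, $L=1-\psi(x)\varphi(u)$ and $L_{\rm f}=0$. When the states are eliminated as in [1], no constraints remain, and both algorithms of [1] reduce to gradient descent with a line search.

Start from $u=0$. All partial derivatives are nonpositive, so the inputs stay nonnegative. After $i$ iterations, $u_k=0$ for all $k\ge i$. At the first index with $u_k<1$, the partial derivative is at most $-\frac18$, whereas a feasible $\varepsilon$-KKT point has partial derivatives of modulus at most $2\varepsilon$. For $\varepsilon<\frac1{16}$, at least $N$ sweeps, that is, $N^2$ stage evaluations, are therefore performed. The number of evaluations of Algorithm 1 on the same instance is bounded independently of $N$.

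## V. Conclusion

For time-invariant, input-constrained problems that satisfy Assumptions 1 and 2, the dimension-free evaluation complexity of a stage-wise $\varepsilon$-KKT point is $\varepsilon^{-2}\min\{N,\varepsilon^{-1}\}$, up to a factor $\log^{5/2}(1/\varepsilon)$. The horizon drops out because the $\ell_1$ merit function allows a periodic turnpike to be constructed by local search.

The results concern approximate first-order conditions, and the constants are conservative. We make no claim about global optimality or closed-loop stability. It remains open whether the logarithmic factors can be removed, and whether the same bound holds with hard state or terminal constraints.

## References

[1] G. Torrisi, S. Grammatico, D. Frick, T. Robbiani, R. S. Smith, and M. Morari, "Low-complexity first-order constraint linearization methods for efficient nonlinear MPC," *Proc. of the IEEE Conference on Decision and Control*, pp. 4376–4381, 2017.

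[2] G. Torrisi, S. Grammatico, R. S. Smith, and M. Morari, "A projected gradient and constraint linearization method for nonlinear model predictive control," *SIAM Journal on Control and Optimization*, vol. 56, no. 3, 2018.

[3] C. Cartis, N. I. M. Gould, and P. L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming," *SIAM Journal on Optimization*, vol. 21, no. 4, 2011.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[5] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," arXiv:2606.05438, 2026.

[6] H. Hamaguchi, N. Marumo, and A. Takeda, "The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness," arXiv:2612.32206, 2026.

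[7] T. Damm, L. Grüne, M. Stieler, and K. Worthmann, "An exponential turnpike theorem for dissipative discrete time optimal control problems," *SIAM Journal on Control and Optimization*, vol. 52, no. 3, 2014.

[8] E. Trélat and E. Zuazua, "The turnpike property in finite-dimensional nonlinear optimal control," *Journal of Differential Equations*, vol. 258, no. 1, 2015.

[9] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[10] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM Journal on Optimization*, vol. 32, no. 2, 2022.

[11] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," *IEEE Transactions on Automatic Control*, vol. 67, no. 11, 2022.

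[12] R. Fletcher, *Practical Methods of Optimization*, 2nd ed. Wiley, 1987.

[13] P. Tseng and S. Yun, "A coordinate gradient descent method for nonsmooth separable minimization," *Mathematical Programming*, vol. 117, 2009.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems*, vol. 29, 2016.
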